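\documentclass[10pt]{article}

\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage{enumerate}
\usepackage{hyperref}

\title{The central path of the generalized moment problem at high order:\\ entropic limit, condensation, and selection of minimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\DeclareMathOperator{\QM}{QM}
\DeclareMathOperator{\relint}{relint}
\DeclareMathOperator{\inte}{int}
\newcommand{\di}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\reg}{\mathrm{reg}}

\begin{document}
\maketitle

\begin{abstract}
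The generalized moment problem (GMP) is a linear problem over measures. It is approximated by the moment/sum-of-squares hierarchy, and each strictly feasible relaxation has a central path. We determine the limit of these paths as the order grows and the duality gap $\tau$ stays fixed. The limit solves the GMP penalized by $\tau$ times the reverse relative entropy with respect to the pluripotential equilibrium measure of the support. The support may lie in a singular or reducible real variety, and there may be countably many moment constraints. For finitely many constraints we obtain a phase transition in the dimension. On regular sets of dimension at most two the limit always has a density. From dimension three on, for nondegenerate data and small $\tau$, it condenses onto finitely many points. In polynomial optimization, the lower bound on the central path is then asymptotically exact for every gap below an explicit positive threshold. Finally, when the minimizers form a continuum and a growth condition holds, we show that the endpoint of the central path selects the equilibrium measure of the set of minimizers.
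\end{abstract}

\section{Introduction, notation, and problem statement}

The generalized moment problem (GMP) asks for the least value of an integral among the nonnegative measures with prescribed moments. Given a compact set $X\subset\R^n$, a polynomial $f$, and a finite or countable family of polynomials $h_i$ and reals $b_i$, it reads
\begin{equation}\label{eq:gmp}\tag{GMP}
\inf_\nu\Big\{\int f\di\nu \;:\; \int h_i\di\nu=b_i\ \text{ for all } i,\quad \nu\in\mathcal M_+(X)\Big\}.
\end{equation}
Throughout, $h_1\equiv1$ and $b_1>0$. A \emph{dual polynomial} is a finite combination $f-\sum_i\lambda_ih_i$ that is nonnegative on $X$, and its value is $\sum_i\lambda_ib_i$. When there are finitely many constraints, $\mathcal K$ denotes the cone of all vectors $(\int h_i\di\nu)_i$ with $\nu\in\mathcal M_+(X)$.

The problem is approximated by Lasserre's hierarchy of semidefinite relaxations \cite{Las08}. Halaseh, Magron and Skomra \cite{HMS} proved that these relaxations, reduced modulo the equations of $X$, are strictly feasible when $b\in\relint\mathcal K$. Their strictly feasible point is an I-projection in the sense of Csisz\'ar, and one of their motivations is the behavior of interior-point methods. Strict feasibility gives each relaxation a central path for such methods to follow. We ask which measures lie on this path when the order is large, and where the path ends.

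Let $I\subset\R[x]$ be a real radical ideal, with complex zero set $V$ and real zero set $V_\R$. Let $g_0=1$ and
\[
X=\{x\in V_\R : g_1(x)\ge0,\dots,g_\ell(x)\ge0\},\qquad t_j=\lceil \deg g_j/2\rceil .
\]
Write $A=\R[x]/I$, let $A_t$ be the image of the polynomials of degree at most $t$, and put $r_t=\dim A_t$. The set $\QM_{2t}\subset A_{2t}$ consists of the sums $\sum_{j=0}^\ell g_j\sigma_j$, where $\sigma_j$ is a sum of squares of elements of $A_{t-t_j}$. We set $\QM=\bigcup_t\QM_{2t}$.

\begin{assumption}\label{hyp:X}
We have $R-\|x\|^2\in\QM_2$ for some $R>0$. The set $\{x\in V_\R: g_j(x)>0 \text{ for all } j\}$ is Zariski dense in $V$, and $d:=\dim V\ge1$.
\end{assumption}

Apart from finite sets, this covers both settings of \cite{HMS}: sets with nonempty interior, and compact real varieties. Let $X^\circ$ be the set of points of $X$ at which $V$ is nonsingular of dimension $d$ and all $g_j$ are positive.

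For a linear functional $L$ on $A_{2t}$, let $M_j(L)$ be the matrix of $(P,Q)\mapsto L(g_jPQ)$ in a basis of $A_{t-t_j}$. The relaxation of order $t$, in the reduced form of \cite[Appendix A]{HMS}, is
\begin{equation}\label{eq:rel}\tag{GMP-rel}
\inf_L\big\{L(f)\;:\;L(h_i)=b_i \text{ if } \deg h_i\le 2t,\quad M_j(L)\succeq0,\ j=0,\dots,\ell\big\}.
\end{equation}
We always take $t\ge\max_j t_j$ and $2t\ge\deg f$.

\begin{assumption}\label{hyp:slater}
Every relaxation is strictly feasible. Some feasible measure $\nu_0$ of \eqref{eq:gmp} has an absolutely continuous part, with respect to $d$-dimensional volume on $X^\circ$, whose density is positive almost everywhere.
\end{assumption}

For finitely many constraints this follows from $b\in\relint\mathcal K$; see Section \ref{sec:assumptions}.

Put $N_t=\sum_j r_{t-t_j}$. For $\tau>0$, the \emph{central point} $L_{t,\tau}$ is the unique minimizer of
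\[
L(f)-\frac{\tau}{N_t}\sum_{j=0}^{\ell}\log\det M_j(L)
\]
over the strictly feasible points of \eqref{eq:rel}. When $M_j(L)\succ0$, the \emph{Christoffel polynomial} $K_j(L)$ is the sum of the squares of an orthonormal basis for $M_j(L)$. The optimality condition at $L_{t,\tau}$ provides multipliers $\lambda_i$ such that
\begin{equation}\label{eq:kkt}
p_{t,\tau}:=f-\sum_i\lambda_ih_i=\sum_{j=0}^\ell g_j\sigma_{j,t,\tau}\quad\text{in } A,
\qquad \sigma_{j,t,\tau}=\frac{\tau}{N_t}K_j(L_{t,\tau}).
\end{equation}
This sum-of-squares certificate is the dual central point. We have $L_{t,\tau}(p_{t,\tau})=\tau$, so $\tau$ is the duality gap.

A \emph{limit measure} of a sequence $(L_t)$ is a measure $\nu$ on $X$ such that, along a subsequence, $L_t(P)\to\int P\di\nu$ for every polynomial $P$. By Putinar's theorem \cite{Put}, every sequence of feasible functionals of increasing order has one.

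\subsection{Contributions}

Let $\mu_X$ be the pluripotential equilibrium measure of $X$, recalled in Section \ref{sec:eq}. It is a probability measure equivalent to volume on $X^\circ$. For an interval it is the arcsine law, and for a product of spheres it is the uniform law. Given a measure $\nu$, let $w_\nu$ be the density of its absolutely continuous part with respect to $\mu_X$. The reverse relative entropy, or negative Burg entropy, is
\[
\mathrm I(\mu_X\|\nu)=-\int\log w_\nu\di\mu_X\in(-\infty,+\infty].
\]
The first result identifies the limit of the primal and dual central paths.

\begin{restatable}{theorem}{thmpath}\label{th:path}
Suppose that Assumptions \ref{hyp:X} and \ref{hyp:slater} hold, and fix $\tau>0$.
\begin{enumerate}[(i)]
\item All limit measures $\nu$ of $(L_{t,\tau})_t$ are feasible for \eqref{eq:gmp}. They have the same density $w_\nu=w_\tau$, which is positive $\mu_X$-almost everywhere.
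\item For every limit measure $\nu$ and every feasible $\nu'$,
\[
\tau\int\Big(\frac{w_{\nu'}}{w_\tau}-1\Big)\di\mu_X\le\int f\di\nu'-\int f\di\nu .
\]
In particular, $\nu$ minimizes $\int f\di\nu+\tau\,\mathrm I(\mu_X\|\nu)$ over the feasible measures.
\item For each $j$, we have $w_\tau\, g_j\sigma_{j,t,\tau}\to\tau/(\ell+1)$ in $L^1(\mu_X)$ as $t\to\infty$.
\end{enumerate}
\end{restatable}

Thus $p_{t,\tau}$ tends to $\tau/w_\tau$ in measure, and each of the $\ell+1$ terms of the certificate carries an equal share of it.

The second result concerns the singular part of the limit. Call $X$ \emph{regular} if, at each point of $X$, the variety $V$ is nonsingular of dimension $d$ and the vanishing $g_j$ have linearly independent differentials on $V$. Near such a point we use these $g_j$ as coordinates $v_1,\dots,v_k$, and complete them by affine functions $y_1,\dots,y_{d-k}$ vanishing at the point. Locally $X=\{v\ge0\}$. A zero of a polynomial $p\ge0$ on $X$ is \emph{nondegenerate} if all $\partial p/\partial v_i$ are positive there and the Hessian of $y\mapsto p(0,y)$ is positive definite. These are the usual strict complementarity and second order conditions, which are generic in polynomial optimization \cite{Nie}.

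\begin{restatable}{theorem}{thmcond}\label{th:cond}
Suppose that Assumption \ref{hyp:X} holds, that $V$ is equidimensional, and that there are finitely many constraints with $b\in\relint\mathcal K$. Then $p_{t,\tau}$ converges in $A$ to a dual polynomial $p_\tau$. Every limit measure has the form
\[
\nu=\frac{\tau}{p_\tau}\,\mu_X+\nu_s ,
\]
where $\nu_s$ is carried by the zeros of $p_\tau$. Moreover:
\begin{enumerate}[(i)]
\item If $X$ is regular and $d\le2$, then $p_\tau>0$ on $X$ and $\nu_s=0$ for all $\tau>0$.
\item Let $X$ be regular and $d\ge3$. If the optimal dual polynomial is unique and has nondegenerate zeros, then for small $\tau$ the measure $\nu_s$ is finitely atomic, with mass $b_1-O(\tau)$.
\item Consider polynomial optimization, where the only constraint is $\nu(X)=1$. Write $p_{t,\tau}=f-\lambda_{t,\tau}$ and $f_{\min}=\min_X f$, and set
\[
\tau_c=\Big(\int\frac{\mathrm d\mu_X}{f-f_{\min}}\Big)^{-1}\in[0,\infty).
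\]
Then $\lambda_{t,\tau}\to f_{\min}$ if and only if $\tau\le\tau_c$, and in that case $\nu_s$ has mass $1-\tau/\tau_c$. If $X$ is regular and $f-f_{\min}$ has nondegenerate zeros, then $\tau_c>0$ if and only if $d\ge3$.
\end{enumerate}
\end{restatable}

The third result takes the limits in the other order: each relaxation is first solved to optimality.

\begin{restatable}{theorem}{thmend}\label{th:end}
Suppose that Assumptions \ref{hyp:X} and \ref{hyp:slater} hold. Let $p^*$ be a dual polynomial, let $Z$ be its zero set in $X$, and let $J=(q_1,\dots,q_m)$ be the ideal of all polynomials vanishing on $Z$. Assume that
\begin{enumerate}[(a)]
\item $p^*-\eps\sum_iq_i^2\in\QM$ for some $\eps>0$, and
\item both assumptions remain true when $I$ is replaced by $J$, and hence $X$ by $Z$.
\end{enumerate}
Then $L_{t,0}=\lim_{\tau\to0}L_{t,\tau}$ exists for all large $t$. Every limit measure of $(L_{t,0})_t$ is optimal for \eqref{eq:gmp} and minimizes $\mathrm I(\mu_Z\|\cdot)$ among the optimal measures. In polynomial optimization, with $p^*=f-f_{\min}$, the moments of $L_{t,0}$ converge to those of $\mu_Z$.
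\end{restatable}

Condition (a) holds under a Morse--Bott condition; see Remark \ref{rk:mb}. In polynomial optimization, (b) says that $Z$ is infinite and that its points with all $g_j>0$ are Zariski dense in it.

\paragraph{Significance of the results}
Theorem \ref{th:path} shows that following the central path at high order amounts to an entropic regularization of the GMP. The entropy is the reverse of the one used in \cite{HMS}, so exponential densities give way to reciprocals of dual polynomials. The reference measure is not a choice: it is fixed by the geometry of $X$. Theorem \ref{th:cond} shows that from dimension three on, the duality gap can be a poor measure of the quality of the lower bound. At any gap below $\tau_c$, the error lies asymptotically on the moment side alone. Theorem \ref{th:end} describes the selected solution when there are infinitely many minimizers. In polynomial optimization its limit depends only on the set $Z$, and not on $f$ or on the ambient set.

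\subsection{Related works and methodology}

\paragraph{Analytic centers}
The correspondence \eqref{eq:kkt} between log-det barriers and inverse moment matrices goes back to Nesterov \cite{Nes}. The closest earlier work is by Lasserre \cite{Pell}. He studies the case $f=0$, $I=0$ with the mass constraint alone, and reads \eqref{eq:kkt} as a generalized Pell equation. He identifies the limit with $\mu_X$ when the centers are moments of one fixed measure with suitable Bernstein--Markov properties, and asks about the general case. The Pell identities hold exactly for suitable descriptions of the ball, the simplex and the cube \cite{LX}; see also \cite{HL,HIM}. That setting is the simplest instance of Theorem \ref{th:path}. Our concern is what the objective, the moment constraints and the equations add, since these produce condensation and selection.

For one semidefinite program with strict complementarity, the central path converges to the analytic center of the optimal face \cite{LSZ}. Without strict complementarity this can fail \cite{HKR}. The recovery of positive dimensional sets of minimizers from pseudo-moments is studied in \cite{KMWM}.

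\paragraph{Entropy methods}
Reverse I-projections are treated in \cite{CM}. For $f=0$, the inequality in Theorem \ref{th:path}(ii) is of the type used in \cite{LRR} to define them when the entropy is infinite. It is known that moment problems with Burg entropy can have solutions with singular parts \cite{BL}, and that on the torus this starts in dimension three \cite{LM,RKL}. The integrability argument in Section \ref{sec:cond} is the same as there, and as in Bose--Einstein condensation. Our contribution is that this problem governs the semidefinite central path. Other links between maximum entropy and conic programming appear in \cite{Las26}.

\paragraph{Christoffel functions}
Asymptotics of the Christoffel function of a fixed measure are classical in one variable \cite{MNT}. In several variables, Kro\'o and Lubinsky \cite{KL} compare Christoffel functions by localizing with fast decreasing polynomials. Berman, Boucksom and Witt Nystr\"om \cite{BBW} prove weak convergence for Bernstein--Markov measures, and \cite{BOC} treats nonsingular real varieties. Our functionals vary with $t$ and need not be measures, so these results do not apply to them directly.

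We prove a one-sided inequality for arbitrary sequences of pseudo-moment functionals (Proposition \ref{pr:chr}). We test them on the orthonormal polynomials of an auxiliary measure, to which \cite{BBW} does apply, after localizing these polynomials and averaging over small flows on $V$. The averaging leaves a slowly varying polynomial and an exponentially small error. The first is handled with Ehrenpreis cutoffs \cite[Section 8.4]{Hor}, and the second with Oka's embedding of a polynomial polyhedron in a polydisc \cite{GR}.

\subsection{Paper guide}

Section \ref{sec:assumptions} discusses the assumptions, and Section \ref{sec:eq} the equilibrium measure. Sections \ref{sec:chr} and \ref{sec:path} prove Theorem \ref{th:path}. Theorems \ref{th:cond} and \ref{th:end} are proved in Sections \ref{sec:cond} and \ref{sec:end}. Applications are given in Section \ref{sec:apps}, and open questions in Section \ref{sec:conclusion}. Appendix \ref{ap} contains the approximation lemmas.

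\section{Necessity of assumptions}\label{sec:assumptions}

\paragraph{Ball constraint}
The condition $R-\|x\|^2\in\QM_2$ makes $\QM$ Archimedean and the feasible set of \eqref{eq:rel} compact. Since $M_0(L)$ determines $L$, the barrier is strictly convex. Together with strict feasibility, this gives existence and uniqueness of $L_{t,\tau}$.

\paragraph{Zariski density}
This condition holds whenever some measure on $X$ is strictly feasible at all orders. Indeed, in that case $g_jP=0$ on $X$ forces $P=0$ in $A$, for each $j\ge0$. If $P$ vanishes where all $g_j$ are positive, then $g_0\cdots g_\ell P=0$ on $X$. Removing one factor at a time gives $P=0$.

\paragraph{Positive density}
The existence of $\nu_0$ is necessary for Theorem \ref{th:path}(i), because a limit measure then has the stated property. It does not follow from strict feasibility. For example, take $X=[-1,1]$ and prescribe all moments to be those of Lebesgue measure on $[0,1]$. If $V$ is equidimensional, then $X^\circ$ is Zariski dense and $\nu_0$ is itself strictly feasible at all orders.

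\paragraph{Relative interior assumption}
Suppose that there are finitely many constraints and $b\in\relint\mathcal K$. Apply \cite[Theorem 5.8]{HMS} to the average of $\mu_X$ and a probability measure with support $X$. It gives a feasible measure $\nu_0$ with a positive exponential density relative to this average. This measure dominates a positive multiple of $\mu_X$ and has support $X$. By Zariski density it is strictly feasible at all orders. Hence Assumption \ref{hyp:slater} holds.

\section{The equilibrium measure}\label{sec:eq}

From now on Assumption \ref{hyp:X} is in force. We write $\|\cdot\|_Y$ for the supremum norm on $Y$. The letters $c,C$ denote positive constants independent of the degree.

Let $V_\reg$ be the nonsingular locus of $V$, and let $Y$ be compact with $X\subset Y\subset V_\R$. The extremal function $G_Y$ is the upper semicontinuous regularization of
\[
\sup\{u \text{ plurisubharmonic on } V_\reg : u\le\log(1+\|z\|)+O(1),\ u\le0 \text{ on } Y\cap V_\reg\}.
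\]
The \emph{equilibrium measure} $\mu_Y$ is $(dd^cG_Y)^d$ on the $d$-dimensional part of $V_\reg$, normalized to mass one.

This is a case of the framework of \cite{BBW}. Let $\pi\colon M\to\overline V$ be a resolution of the projective closure that is an isomorphism over $V_\reg$. On each component of $M$, the bundle $\pi^*\mathcal O(1)$ is big and globally generated. The set $\pi^{-1}(Y)$ is nonpluripolar in each component, because $X$ contains a real neighborhood of a nonsingular real point of that component. Then $G_Y$ is the equilibrium weight of $\pi^{-1}(Y)$, since pluripolar sets do not affect that weight \cite[Proposition 1.3]{BBW}. We use the following standard facts \cite{BBW,GZ}.

\begin{enumerate}[(E1)]
\item We have $0\le G_Y\le\log(1+\|z\|)+C$, and $G_Y=0$ on $Y$ outside a pluripolar set. The measure $\mu_Y$ is carried by $Y$ and does not charge pluripolar sets. Before normalization, the mass of each $d$-dimensional irreducible component is a universal constant times its degree.
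\item If compact sets $Y_k$ decrease to $X$, then $\mu_{Y_k}\to\mu_X$ weakly.
\item If $u\le v$ are locally bounded and plurisubharmonic, then $(dd^cu)^d\le(dd^cv)^d$ on the set $\{u=v\}$. This follows from Demailly's inequality for $\max(u,v)$.
\end{enumerate}
By (E1), $\mu_X(X^\circ)=1$, and the Bernstein--Walsh inequality holds:
\begin{equation}\label{eq:bw}
|P(z)|\le C^s(1+\|z\|)^s\,\|P\|_X\qquad(z\in V,\ P\in A_s).
\end{equation}
Since $G_Y\le G_X$, (E3) gives $\mu_Y\le\mu_X$ on $X$. As $X^\circ$ is open in $V_\R$, (E2) gives $\mu_{Y_k}(X^\circ)\to1$. Therefore
\begin{equation}\label{eq:tv}
\mu_{Y_k}\to\mu_X \text{ in total variation when } Y_k\downarrow X .
\end{equation}

\begin{lemma}\label{le:density}
Suppose that the regularity condition holds at a point of $X$. Near this point, $\mu_X$ is bounded above and below by positive multiples of $(v_1\cdots v_k)^{-1/2}\di v\di y$. In particular, $\mu_X$ is locally comparable to volume on $X^\circ$.
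\end{lemma}

\begin{proof}
The extremal function of a real box in $\C^d$ is continuous, and its equilibrium measure is the product of the arcsine laws \cite{BT}. The map $\Phi=(v,y)$ is polynomial, and it is biholomorphic on $V$ near the point.

The image $\Phi(X)$ lies in a box $Q=[0,a]^k\times[-a,a]^{d-k}$, so $G_Q\circ\Phi\le(\deg\Phi)\,G_X$. The lower bound follows from (E3).

For the upper bound, work in the coordinates $\Phi$. Take a small box $Q'\subset X$ of the same shape, inside a slightly larger polydisc. Every competitor $u$ for $G_X$ satisfies $u\le CG_{Q'}$ on $Q'$ and on the boundary of the polydisc. Since $G_{Q'}$ is maximal off $Q'$, this holds throughout the polydisc. Hence $G_X\le CG_{Q'}$ there, and (E3) applies again.
\end{proof}

We also need an auxiliary measure. Let $\iota$ be a holomorphic chart from a polydisc centered at $0\in\C^d$ into $V_\reg$, which commutes with complex conjugation. Let $Q_1$ be a closed real cube centered at $0$ in this polydisc, with $\iota(Q_1)\subset X^\circ$. We identify $Q_1$ with its image.

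\begin{lemma}\label{le:ref}
There is a finite measure $\theta$ on $Y$, equal to Lebesgue measure on $\inte Q_1$, with the following properties. If $K^\theta_s$ is the sum of the squares of an $L^2(\theta)$-orthonormal basis of $A_s$, then $\|K_s^\theta\|_Y\le Cs^C$ and $r_s^{-1}K^\theta_s\,\theta\to\mu_Y$ weakly.
\end{lemma}

\begin{proof}
View the elements of $H_s=H^0(M,\pi^*\mathcal O(s))$ as functions on $\pi^{-1}(V)$, and let $\tilde Y=\pi^{-1}(Y)$. Choose Fekete points for the restriction of $H_s$ to $\tilde Y\setminus\inte Q_1$. There are at most $\dim H_s$ of them, and they control the supremum on that set up to the factor $\dim H_s$. Let $\theta_s$ be the uniform probability measure on these points. Let $\tilde\theta$ be the sum of $\sum_ss^{-2}\theta_s$ and Lebesgue measure on $Q_1$.

By (E1), each $F\in H_s$ is bounded by $C^s\|F\|_{\tilde Y}$ on a fixed open polydisc containing $Q_1$. So a Taylor polynomial of degree $O(s)$ approximates $F$ on $Q_1$ within $e^{-s}\|F\|_{\tilde Y}$. Nikolskii's inequality on the cube gives
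\[
\|F\|_{Q_1}\le Cs^C\big(\|F\|_{L^2(Q_1)}+e^{-s}\|F\|_{\tilde Y}\big).
\]
Together with the Fekete points, this yields $\|F\|_{\tilde Y}\le Cs^C\|F\|_{L^2(\tilde\theta)}$.

Thus $\tilde\theta$ is a Bernstein--Markov measure. Let $\tilde K_s$ be the sum of the squared moduli of an orthonormal basis of $H_s$. Theorem B of \cite{BBW} states that for a Bernstein--Markov measure and a big line bundle, the normalized measure $\tilde K_s\tilde\theta$ tends weakly to the equilibrium measure. We apply it on each $d$-dimensional component. The other components contribute $O(s^{d-1})$ dimensions.

Both $\dim H_s$ and $r_s$ are asymptotic to $s^d/d!$ times the sum of the degrees of the $d$-dimensional components. Since $A_s\otimes\C\subset H_s$, the difference between $\tilde K_s$ and the corresponding sum for $A_s$ is nonnegative and has integral $o(r_s)$. Take $\theta=\pi_*\tilde\theta$.
\end{proof}

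\section{Limit of the central path 1: a Christoffel inequality}\label{sec:chr}

We first record how to move polynomials along $V$. Call a real polynomial vector field $\xi$ \emph{tangent} if $\xi I\subset I$. The module of derivations of $A$ is finitely generated and commutes with localization. Hence finitely many tangent fields span the tangent space at every point of $V_\reg$. For a finite family of tangent fields, let $\Psi_a$ be the time-one flow of $\sum_ia_i\xi_i$. For $x$ in a bounded set and $a$ small, it is holomorphic in $(a,x)$ and preserves $V$. For real $a$ it preserves $V_\R$. Expanding $\exp(\sum_ia_i\xi_i)$ gives
\begin{equation}\label{eq:flow}
P(\Psi_ax)=\sum_\alpha a^\alpha P_\alpha(x),\qquad P_\alpha\in\R[x],\quad \deg P_\alpha\le\deg P+D|\alpha|,
\end{equation}
where $D\ge1$ depends only on the fields.

\begin{proposition}\label{pr:chr}
For $t$ in an infinite set, let $L_t$ be a functional on $A_{2t}$ with $M_j(L_t)\succ0$ for all $j$. Suppose that the moments of $L_t$ converge to those of a measure $\nu$ on $X$. Fix $j$ and put $\kappa_t=g_jK_j(L_t)/r_t$. Then for every $\eps>0$ and every bounded measurable $\phi\ge0$,
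\begin{equation}\label{eq:chr1}
\limsup_t\int\frac{\phi}{\kappa_t+\eps}\di\mu_X\le\int\phi\,w_\nu\di\mu_X .
\end{equation}
For every measurable $\phi\ge0$, with the convention $0/0=0$,
\begin{equation}\label{eq:chr2}
\liminf_t\int\phi\,\kappa_t\di\mu_X\ge\int\frac{\phi}{w_\nu}\di\mu_X .
\end{equation}
\end{proposition}

\begin{proof}
Write $g=g_j$ and $w=w_\nu$. Passing to a subsequence, assume that $1/(\kappa_t+\eps)$ has a weak-$*$ limit $\Gamma$ in $L^\infty(\mu_X)$. For \eqref{eq:chr1}, it suffices to show that $\Gamma\le w$ almost everywhere near each $x^0\in X^\circ$.

\emph{Step 1: local data.} Choose a real affine map $u\colon\C^n\to\C^d$ with $u(x^0)=0$ that gives coordinates on $V$ near $x^0$. Choose $d$ tangent fields that are independent at $x^0$. In these coordinates, for small $u,y,a$, the equation $y=\Psi_au$ has a unique solution $a=\mathbf a(u,y)$, which is analytic. Choose closed real cubes centered at $0$, with $Q\subset\inte Q_0$ and $Q_0\subset\inte Q_1$, so small that $Q_1\subset X^\circ$ and $\mathbf a$ is defined near $Q_1\times Q_1$. We may also assume that a real polynomial $\Delta$ vanishes on the singular locus of $V$ and has no zero on $Q_1$.

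Fix compact neighborhoods $Y_0,Y$ of $X$ in $V_\R$, with $Y_0$ in the interior of $Y$. Let $\rho_Y\le\rho_X$ be the densities of $\mu_Y$ and $\mu_X$ on $Q_1$ with respect to $\mathrm du$. Fix $\gamma\in(0,1)$ and put $\eps_0=(1-\gamma)/4$.

Take $\theta$ from Lemma \ref{le:ref}. Let $(E_i)$ be an $L^2(\theta)$-orthonormal basis of $A_{\lfloor\gamma t\rfloor}$, and write $K^\theta=\sum_iE_i^2$. The $E_i$ are bounded on $Y$ by a power of $t$. The measures $\beta_t=r_t^{-1}K^\theta\theta$ have mass at most one and converge weakly to $\gamma^d\mu_Y$.

Let $E_{i,a}$ be the series \eqref{eq:flow} for $E_i$, truncated to $|\alpha|\le\eps_0t/D$. Its degree in $x$ is at most $(\gamma+\eps_0)t$. By \eqref{eq:bw}, the functions $a\mapsto E_i(\Psi_ax)$ with $x\in Y_0$ are bounded by $C^t$ on a fixed polydisc. Cauchy's estimates therefore give a $\delta>0$ such that, for large $t$,
\begin{equation}\label{eq:taylor}
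\|E_{i,a}-E_i\circ\Psi_a\|_{Y_0}\le e^{-t}\qquad(a\in\R^d,\ |a|\le\delta).
\end{equation}
Shrink $\delta$ so that, for these $a$, we also have $\Psi_aY_0\subset Y$ and $\Psi_aQ_0\subset\inte Q_1$, and the Jacobian of $\Psi_a$ on $Q_0$ is at least $\gamma$.

\emph{Step 2: test polynomials.} Let $\eta$ be a smooth probability density with compact support in $\{|a|<\delta\}$. Let $U\subset u^{-1}(\inte Q)$ be an open subset of $\R^n$ with $U\cap V_\R=\inte Q$, and let $\chi\in C_c^\infty(U)$. Take Ehrenpreis sequences $\eta_k\to\eta$ and $\chi_k\to\chi$ as in Lemma \ref{le:ehr}(i), supported in fixed compact subsets of these two open sets. We use $k=\lfloor c_0t\rfloor$, with $c_0>0$ chosen below. For $u\in Q_0$, put
\begin{align*}
\bar K_t(u)&=\frac1{r_t}\int K^\theta(\Psi_au)\,\eta_k(a)\di a\\
&=\int_{\inte Q_1}\eta_k(\mathbf a(u,y))\,|\det\partial_y\mathbf a(u,y)|\di\beta_t(y).
\end{align*}
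The second expression shows that $\bar K_t$ converges uniformly on $Q_0$ to the continuous function
\[
\bar\rho(u)=\gamma^d\int\rho_Y(\Psi_au)\,\eta(a)\di a .
\]
By Lemma \ref{le:ehr}(ii), it also shows that $S_t=\chi_k^2\,(\bar K_t\circ u)$ is an Ehrenpreis sequence on $\R^n$ with index $k$. Its constants do not depend on $c_0$.

Fix a cube $\mathcal C=[-R',R']^n\supset Y$ with $R'^2\ge R$. Let $\tilde\chi_t$ and $\tilde S_t$ be the polynomial approximations of $\chi_k$ and $S_t$ on $\mathcal C$ given by Lemma \ref{le:ehr}(iii). Choose $c_0$ so small that their degrees are at most $\eps_0t$. The approximation errors are exponentially small in $t$.

Scale $\Delta$ so that $|\Delta|\le1$ on $\mathcal C$, and take $c_1>0$ with $\Delta^2\ge2c_1$ on $Q_1$. Take a smooth function from $[0,1]$ to $[0,1]$ that equals $0$ on $[0,c_1]$ and $1$ on $[2c_1,1]$. Let $B_t$ be its Bernstein polynomial of degree $m_t$, evaluated at $\Delta^2$. Here $m_t$ is proportional to $t$ and $\deg B_t\le\eps_0t$. Then $0\le B_t\le1$ on $\mathcal C$, the derivatives of each order are bounded on $\mathcal C$ uniformly in $t$, and $B_t\to1$ uniformly on $Q_1$. Moreover, $B_t$ is $\Delta^{2\lfloor c_1m_t\rfloor}$ times a polynomial bounded by $2^{m_t}$ on $\mathcal C$.

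Define
\[
P_{i,a}=B_t\,\tilde\chi_t\,E_{i,a},\qquad \deg P_{i,a}\le(1-\eps_0)t .
\]
By \eqref{eq:taylor}, the polynomial
\[
\frac{\tilde\chi_t^2}{r_t}\int\sum_iE_{i,a}^2\,\eta_k(a)\di a-\tilde S_t
\]
is exponentially small on $Y_0$. Its product with $gB_t^2$ satisfies the hypotheses of Lemma \ref{le:negl}, so $L_t$ of this product tends to zero. Lemma \ref{le:ehr}(iv) applies to $gB_t^2\tilde S_t$, which tends to $g\chi^2\bar\rho$ uniformly on $X$. Therefore
\begin{equation}\label{eq:energy}
\frac1{r_t}\int\sum_iL_t(gP_{i,a}^2)\,\eta_k(a)\di a\longrightarrow\int g\chi^2\bar\rho\di\nu .
\end{equation}

\emph{Step 3: duality.} Let $\phi_t$ be uniformly bounded measurable functions on $Q$, and set
\[
\Lambda_{i,a}(P)=\int_QP(u)\,E_i(\Psi_au)\,\phi_t(u)\di u .
\]
Let $(R_m)$ be an orthonormal basis for $M_j(L_t)$. For large $t$ we can expand $P_{i,a}$ in this basis, which gives
\[
2\Lambda_{i,a}(P_{i,a})\le L_t(gP_{i,a}^2)+\sum_m\Lambda_{i,a}(R_m)^2 .
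\]
The change of variables $y=\Psi_au$ and Bessel's inequality in $L^2(\theta)$ give
\[
\sum_i\Lambda_{i,a}(R_m)^2\le\gamma^{-1}\int_QR_m^2\phi_t^2\di u .
\]
Sum over $i$, divide by $r_t$, and integrate against $\eta_k$. On the left use \eqref{eq:taylor} and $\bar K_t\to\bar\rho$. On the right use \eqref{eq:energy} and $\sum_mR_m^2=r_t\kappa_t/g$. We obtain
\[
2\int_Q\chi\bar\rho\,\phi_t\di u\le\int g\chi^2\bar\rho\di\nu+\frac1\gamma\int_Q\frac{\kappa_t\phi_t^2}{g}\di u+o(1).
\]
Choose $\phi_t=\gamma g\chi\bar\rho/(\kappa_t+\eps)$ and let $t\to\infty$. This yields
\[
\gamma\int_Qg\chi^2\bar\rho^2\,\Gamma\di u\le\int g\chi^2\bar\rho\di\nu .
\]
The function $\chi$ is arbitrary, and $\bar\rho$ does not depend on it. Comparing absolutely continuous parts gives $\gamma\bar\rho\,\Gamma\le w\rho_X$ almost everywhere on $Q$.

As the support of $\eta$ shrinks to $0$, we have $\bar\rho\to\gamma^d\rho_Y$ in $L^1(Q)$. Then let $\gamma\to1$, and finally let $Y\downarrow X$, using \eqref{eq:tv}. We get $\rho_X\Gamma\le\rho_Xw$, which proves \eqref{eq:chr1}.

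\emph{Step 4: the second inequality.} For any real $q$ we have $\kappa_t\ge2q-q^2/(\kappa_t+\eps)-\eps$. Take $q=1/(w+\eps)$, so that $2q-q^2w\ge q$. For bounded $\phi$, \eqref{eq:chr1} gives
\[
\liminf_t\int\phi\kappa_t\di\mu_X\ge\int\phi\Big(\frac1{w+\eps}-\eps\Big)\di\mu_X .
\]
Let $\eps\to0$, and remove the bound on $\phi$ by monotone convergence.
\end{proof}

\section{Limit of the central path 2: the entropy problem}\label{sec:path}

\thmpath*

\begin{proof}
Drop $\tau$ from the subscripts. Pass to a subsequence along which $L_t$ converges to $\nu$, and put $w=w_\nu$. Each constraint is imposed for all large $t$, so $\nu$ is feasible. With $\kappa_{j,t}=g_jK_j(L_t)/r_t$, identity \eqref{eq:kkt} reads
\[
p_t=\tau\,\frac{r_t}{N_t}\sum_j\kappa_{j,t}.
\]
Since $r_t$ is eventually a polynomial in $t$, we have $r_t/N_t\to1/(\ell+1)$. For every feasible $\nu'$,
\begin{equation}\label{eq:gap}
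\int p_tw_{\nu'}\di\mu_X\le\int p_t\di\nu'=\int f\di\nu'-L_t(f)+\tau .
\end{equation}
Applying \eqref{eq:chr2} with $\phi=w_{\nu'}$ gives the inequality in (ii), with $w$ in place of $w_\tau$. The choice $\nu'=\nu_0$ shows that $w>0$ almost everywhere. The minimizing property follows from $\log z\le z-1$.

If $\nu'$ is another limit measure, add the inequalities for $(\nu,\nu')$ and $(\nu',\nu)$. We get
\[
\int\Big(\frac{w_{\nu'}}w+\frac w{w_{\nu'}}-2\Big)\di\mu_X\le0,
\]
so $w_{\nu'}=w$. This proves (i) and (ii).

For (iii), take $\nu'=\nu$ in \eqref{eq:gap}. It gives $\limsup_t\sum_j\int\kappa_{j,t}w\di\mu_X\le\ell+1$. By \eqref{eq:chr2}, $\liminf_t\int_S\kappa_{j,t}w\di\mu_X\ge\mu_X(S)$ for every $j$ and every measurable set $S$. Using this for $S$ and its complement, we conclude that
\begin{equation}\label{eq:setwise}
\int_S\kappa_{j,t}w\di\mu_X\to\mu_X(S).
\end{equation}
Let $S=\{w\ge c\}$ and $z_t=(\kappa_{j,t}+\eps)w$. Inequality \eqref{eq:chr1} with $\phi=\mathbf 1_S/w$, together with \eqref{eq:setwise}, gives
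\[
\limsup_t\int_S\frac{(z_t-1)^2}{z_t}\di\mu_X\le\eps b_1 .
\]
By Cauchy--Schwarz, $\limsup_t\int_S|z_t-1|\di\mu_X\le\sqrt{\eps b_1(1+\eps b_1)}$. Letting $\eps\to0$ shows that $\kappa_{j,t}w\to1$ in $L^1(S)$. By \eqref{eq:setwise}, the complement of $S$ contributes at most $2\mu_X(w<c)$ in the limit, and this tends to zero with $c$. Every subsequence has a further subsequence to which this argument applies, so (iii) holds for the full sequence.
\end{proof}

\begin{remark}\label{rk:multi}
The theorem extends to several measures on sets $X_1,\dots,X_k$ of the same dimension, each satisfying Assumption \ref{hyp:X}. View them as one measure on the disjoint union, with prescribed total mass, and suppose that Assumption \ref{hyp:slater} holds there. Let $N_t=\sum_iN_t^{(i)}$ be the total size of all blocks, and $\omega_i=\lim_tN_t^{(i)}/N_t$. Then $\mu_X$ is replaced by $\sum_i\omega_i\mu_{X_i}$, and $\ell$ in (iii) is the number of inequalities of the set concerned. Indeed, Proposition \ref{pr:chr} on each $X_i$ gives \eqref{eq:chr1} and \eqref{eq:chr2} for $\omega_i\kappa_{j,t}$ and this reference measure. The proof above uses only these two inequalities and \eqref{eq:gap}.
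\end{remark}

\section{Condensation}\label{sec:cond}

\thmcond*

\begin{proof}
Assumption \ref{hyp:slater} holds by Section \ref{sec:assumptions}. The map $P\mapsto\int|P|\di\nu_0$ is a norm on the span of $f$ and the $h_i$ in $A$. The values $L_{t,\tau}(f)$ are bounded, so by \eqref{eq:gap} the sequence $(p_{t,\tau})_t$ is bounded. By Theorem \ref{th:path}(iii), every accumulation point equals $\tau/w_\tau$ almost everywhere on $X^\circ$. This set is Zariski dense, so there is only one accumulation point $p_\tau$. Finally,
\[
\int p_\tau\di\nu=\lim_tL_{t,\tau}(p_{t,\tau})=\tau=\int p_\tau w_\tau\di\mu_X .
\]
Hence $\int p_\tau\di\nu_s=0$.

\emph{(i)} Substitute $v_i=s_i^2$ with $s_i\ge0$. By Lemma \ref{le:density}, $\mu_X$ becomes comparable to Lebesgue measure in $z=(s,y)\in\R_+^k\times\R^{d-k}$. A polynomial that is nonnegative on $X$ and vanishes at $z=0$ is $O(\|z\|^2)$. For $d\le2$, the function $\|z\|^{-2}$ is not integrable near $0$. Since $\int\tau/p_\tau\di\mu_X\le b_1$, the polynomial $p_\tau$ has no zero on $X$.

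\emph{(ii)} Let $p^*$ be the optimal dual polynomial. By \eqref{eq:gap}, $p_\tau$ stays bounded as $\tau\to0$. Its dual value is $\int f\di\nu-\tau$, which is at least the optimal value of \eqref{eq:gmp} minus $\tau$. Hence $p_\tau\to p^*$.

The zeros of $p^*$ are isolated, and so finite in number. Fix a small coordinate box around each. For small $\tau$, the derivatives $\partial p_\tau/\partial v_i$ are uniformly positive on this box, and $y\mapsto p_\tau(0,y)$ is nonnegative and uniformly strongly convex. If $y_\tau$ minimizes it on the box, then
\[
p_\tau\ge c\big(\|s\|^2+\|y-y_\tau\|^2\big).
\]
Outside these boxes, $p_\tau\ge c$. So $p_\tau$ has finitely many zeros. Since $d\ge3$, the integral $\int\mathrm d\mu_X/p_\tau$ is bounded independently of $\tau$. The absolutely continuous part of $\nu$ therefore has mass $O(\tau)$.

\emph{(iii)} Here $p_\tau=f-\lambda_\tau$ with $\lambda_\tau\le f_{\min}$. If $\lambda_\tau<f_{\min}$, then $\nu_s=0$, and
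\[
1=\tau\int\frac{\mathrm d\mu_X}{f-\lambda_\tau}<\tau\int\frac{\mathrm d\mu_X}{f-f_{\min}} ,
\]
so $\tau>\tau_c$. If $\lambda_\tau=f_{\min}$, then the absolutely continuous part has mass $\tau/\tau_c\le1$. For the last claim, note that $f-f_{\min}$ is comparable to $\|z\|^2$ near each nondegenerate zero.
\end{proof}

\section{The endpoint of the central path}\label{sec:end}

We use the following theorem \cite{LSZ}; see also \cite{HKR}. Suppose that a primal-dual pair of semidefinite programs is strictly feasible and has a strictly complementary optimal pair. Then the central path converges to the analytic center of the optimal face. This center maximizes the determinant of the optimal matrices modulo their common kernel.

\thmend*

\begin{proof}
Since $J$ contains $I$ and $p^*$, the set $Z$ is described by $J$ and the $g_j$. By (b), some feasible measure is carried by $Z$. Hence $p^*$ is optimal, and the optimal measures are exactly the feasible measures carried by $Z$.

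Condition (a) does not depend on the generators. Indeed, if $q=\sum_ia_iq_i$, then $(\sum_ia_i^2)(\sum_iq_i^2)-q^2$ is a sum of squares, and $C-\sum_ia_i^2\in\QM$ for some $C$. So assume that the $q_i$ form a Gr\"obner basis for a graded order. The image $J_s$ of $J\cap\R[x]_s$ in $A$ is then $\sum_iq_iA_{s-\deg q_i}$. In particular, the products of elements of $J_t$ and $A_t$ span $J_{2t}$ for large $t$.

For every large $s$, there is a representation $1=\sum_jg_j\sigma_j$ in $\QM_{2s}$ with positive definite Gram matrices. This is \eqref{eq:kkt} for $f=0$ with the mass constraint alone. Take $s=t-\deg q_i$, multiply by $\eps q_i^2$, sum over $i$, and add the certificate in (a). For large $t$, we obtain a representation of $p^*$ in $\QM_{2t}$ whose $j$th Gram matrix $S_j$ has a range containing $J_{t-t_j}$.

Let $t$ be so large that all $h_i$ occurring in $p^*$ have degree at most $2t$. A feasible $L$ is then optimal if and only if $L(p^*)=0$, that is, $M_j(L)S_j=0$ for all $j$. In that case $J_t\subset\ker M_0(L)$, so $L$ vanishes on $J_{2t}$. Conversely, $L(J_{2t})=0$ implies $L(p^*)=0$. Thus the optimal face is the feasible set of the order $t$ relaxation over $Z$.

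By (b), this face contains a functional with $\ker M_j(L)=J_{t-t_j}$ for all $j$. Together with $(S_j)$ it forms a strictly complementary pair. Both programs are strictly feasible, the dual one by \eqref{eq:kkt}. So $L_{t,0}$ exists and is the central point of the relaxation over $Z$ with objective zero. Theorem \ref{th:path}, applied on $Z$, gives the claim about limit measures.

In polynomial optimization, take $\nu'=\mu_Z$ in Theorem \ref{th:path}(ii). The density $w$ of a limit measure then satisfies $\int w^{-1}\di\mu_Z\le1$ and $\int w\di\mu_Z\le1$. Hence $w=1$, and no mass is left for a singular part.
\end{proof}

\begin{remark}\label{rk:mb}
Let $W$ be the Zariski closure of $Z$. Suppose that at every point of $Z$, both $V$ and $W$ are nonsingular, the differential of $p^*$ on $V$ vanishes, and its Hessian is positive on the real tangent vectors of $V$ that are not tangent to $W$. Burgdorf, Scheiderer and Schweighofer \cite[Section 7]{BSS} prove that a polynomial which is nonnegative on $X$ and has these properties belongs to the Archimedean module $\QM$. By compactness, $p^*-\eps\sum_iq_i^2$ has the same properties for small $\eps$. So (a) holds.
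\end{remark}

\section{Applications of main results}\label{sec:apps}

\subsection{Products of spheres}

A product of spheres is regular, and its ideal is real radical \cite[Appendix A]{HMS}. By rotation invariance, $\mu_X$ is uniform. Theorem \ref{th:cond} therefore applies to the tensor and quantum problems over products of spheres in \cite[Section 6]{HMS}. For example, consider the quantum Wasserstein problem with cost $f$ and positive definite marginals. The absolutely continuous part of the limiting central point has density
\[
\frac{\tau}{f(x,y)-x^*\Lambda x-y^*\Gamma y}
\]
for some Hermitian matrices $\Lambda,\Gamma$.

\begin{example}
Minimize $f=x_1$ on the unit sphere $\mathbb S^d$. Solving $\tau\int(x_1-\lambda)^{-1}\di\mu_X=1$ for $\lambda<-1$ gives the limit of the lower bound on the central path:
\[
\lim_{t\to\infty}\lambda_{t,\tau}=
\begin{cases}
-\sqrt{1+\tau^2}, & d=1,\\
-\coth(1/\tau), & d=2,\\
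-\tau-1/(4\tau), & d=3,\ \tau>1/2 .
\end{cases}
\]
For $d=3$ we have $\tau_c=1/2$. For $\tau\le1/2$ the lower bound tends to the true minimum $-1$, while the moments of $L_{t,\tau}$ tend to those of
\[
\frac{\tau}{1+x_1}\,\mu_X+(1-2\tau)\,\delta_{(-1,0,0,0)} .
\]
\end{example}

\subsection{Countably many constraints}

\begin{example}
Consider optimal transport with a polynomial cost $f(x,y)$ between two probability measures with almost everywhere positive densities on a cube. Describe the product cube by the inequalities $1-x_i^2\ge0$ and $1-y_i^2\ge0$. The product measure verifies Assumption \ref{hyp:slater}. Each $f-p_{t,\tau}$ is a function of $x$ plus a function of $y$. By Fubini's theorem, almost everywhere limits keep this form. So the absolutely continuous part of the limiting plan has density $\tau/(f(x,y)-\varphi(x)-\psi(y))$ with respect to the product of the arcsine laws, for some measurable $\varphi,\psi$.
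\end{example}

\begin{example}
The volume of a set $X$ with nonempty interior inside a box $B$ is computed in \cite{HLS} by maximizing $\nu_1(X)$ over pairs of measures on $X$ and $B$ whose sum is Lebesgue measure on $B$. Remark \ref{rk:multi} applies, and all feasible measures are absolutely continuous. Hence the central path converges. Let $y$ be the Lebesgue density of the limit of $\nu_1$, and let $\rho_X,\rho_B$ be those of $\mu_X,\mu_B$. Perturbing $y$ in Theorem \ref{th:path}(ii) shows that, almost everywhere on $X$, it is the unique root in $(0,1)$ of
\[
1+\frac{\tau\omega_1\rho_X}{y}=\frac{\tau\omega_2\rho_B}{1-y}.
\]
\end{example}

\subsection{Continua of minimizers}

By (E1), the measure $\mu_Z$ in Theorem \ref{th:end} weights the top dimensional components of $Z$ by their degrees. It gives no mass to components of lower dimension.

\begin{example}
Let $q$ be the product of the equations of two disjoint circles inside a disc, and minimize $f=q^2$ on the disc. Theorem \ref{th:end} applies with $J=(q)$. The selected measure is uniform on each circle and gives each of them mass $1/2$, whatever their radii. If instead $t\to\infty$ first, Theorem \ref{th:cond}(i) gives the measure $\tau\mu_X/(q^2-\lambda_\tau)$. As $\tau\to0$, the coarea formula shows that it tends to a multiple of $\rho_X/\|\nabla q\|$ times arc length. So the two limits do not commute in general.
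\end{example}

\section{Conclusion and perspectives}\label{sec:conclusion}

At high order, the logarithmic barrier of the moment/sum-of-squares hierarchy acts as the reverse relative entropy with respect to the equilibrium measure. This identifies the density of the limiting central path, the dimension from which it condenses, and the measure selected at its endpoint.

Two questions are left open. First, when $p_\tau$ has several zeros, the limit problem need not determine how $\nu_s$ is distributed among them. For polynomial optimization under the hypotheses of Theorem \ref{th:end}, we expect that $\nu_s=(1-\tau/\tau_c)\mu_Z$ for $\tau<\tau_c$, but we have not proved this. Second, our arguments give no rate in $t$. A rate that is uniform in $\tau$ would be needed to describe the crossover between the two orders of limits.

\appendix

\section{Approximation results}\label{ap}

In this appendix, $L_t$ is a functional on $A_{2t}$ that is nonnegative on $\QM_{2t}$, and the masses $L_t(1)$ are bounded.

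\subsection{Exponentially small polynomials}

\begin{lemma}\label{le:negl}
Let $Y$ be a compact neighborhood of $X$ in $V_\R$, and let $\Delta\in\R[x]$ vanish on the singular locus of $V$. Suppose that the real polynomials $H_t=\Delta^{\lfloor ct\rfloor}W_t$ satisfy, for large $t$,
\[
\deg H_t\le(2-c)t,\qquad\|W_t\|_X\le C^t,\qquad\|H_t\|_Y\le e^{-ct}.
\]
Then $L_t(H_t)\to0$.
\end{lemma}

\begin{proof}
Let $\hat V\subset\C^{n+1}$ be the cone over $\overline V$, with points $z=(z_0,z')$. For $\deg P\le s$, write $P^{[s]}(z)=z_0^sP(z'/z_0)$. The set
\[
\Omega=\{z\in\hat V:|P^{[s]}(z)|\le\|P\|_X\text{ for all }s\ge1\text{ and }P\in\R[x]_s\}
\]
is compact. From now on, $s=\lfloor(2-c/2)t\rfloor$.

\emph{Step 1: $H_t^{[s]}$ is exponentially small on a fixed neighborhood $O$ of $\Omega$ in $\hat V$.} It suffices to work near each $z\in\Omega$. By \eqref{eq:bw}, the homogenization of $W_t$ is at most exponentially large on bounded subsets of $\hat V$. The form $H_t^{[s]}$ is its product with powers of $z_0$ and of the homogenized $\Delta$, both of exponent at least $ct/2-1$. This settles the case where one of these two factors vanishes at $z$.

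Otherwise $x=z'/z_0$ belongs to $V_\reg$. Use tangent fields that span the tangent space at $x$. For $x'\in X$, the function $a\mapsto H_t(\Psi_ax')$ is at most exponentially large on a small fixed polydisc, and at most $e^{-ct}$ at its real points. Apply the two-constants theorem in each variable. It shows that the function is at most $e^{-ct/2}$ on a polydisc of some fixed radius $r$. So the coefficients in \eqref{eq:flow} satisfy $\|H_{t,\alpha}\|_X\le e^{-ct/2}r^{-|\alpha|}$. Since $z\in\Omega$,
\[
|H_{t,\alpha}(x)|\le|z_0|^{-s-D|\alpha|}\,e^{-ct/2}\,r^{-|\alpha|}.
\]
Summing the series gives $|H_t(\Psi_ax)|\le C|z_0|^{-s}e^{-ct/2}$ for all $a$ in a small fixed complex polydisc. The points $\zeta(1,\Psi_ax)$ with $|\zeta/z_0|\le e^{c/8}$ fill a neighborhood of $z$ in $\hat V$. At these points, $|H_t^{[s]}|\le Ce^{-ct/4}$.

\emph{Step 2: expansion in fixed polynomials.} By compactness, there are real polynomials $F_1,\dots,F_m$ with $\|F_i\|_X<1$, and positive integers $s_i\ge\deg F_i$, such that
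\[
\Pi=\{z\in\hat V:|F_i^{[s_i]}(z)|<1\text{ for all }i\}\subset O .
\]
We include among them small multiples of $1,x_1,\dots,x_n$, with $s_i=1$. The forms $F_i^{[s_i]}$ then embed $\Pi$ as a closed analytic subset of the unit polydisc in $\C^m$. By Cartan's Theorem B \cite{GR}, every holomorphic function on $\Pi$ extends to the polydisc.

Fix numbers with $\max_i\|F_i\|_X<\varrho_1<\varrho_2<1$. By the open mapping theorem for Fr\'echet spaces, $H_t^{[s]}$ has an extension bounded by $C\|H_t^{[s]}\|_\Pi$ on the polydisc of radius $\varrho_2$. Its Taylor coefficients satisfy
\[
|c_\beta|\le C\varrho_2^{-|\beta|}\|H_t^{[s]}\|_\Pi .
\]
Evaluate at $\zeta(1,x)$ with $x\in V_\R$ and $\zeta$ small, compare the coefficients of $\zeta^s$, and take real parts. Since $I$ is real radical, we obtain the identity
\[
H_t=\sum_{\beta\,:\,\sum_i\beta_is_i=s}(\operatorname{Re}c_\beta)\,F^\beta\quad\text{in }A .
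\]

\emph{Step 3: applying $L_t$.} By Putinar's theorem, $\varrho_1^2-F_i^2\in\QM_{2t_0}$ for some $t_0$ and all $i$. Thus $L_t(F_i^2P^2)\le\varrho_1^2L_t(P^2)$ whenever $\deg P\le t-t_0$. For large $t$, each product $F^\beta$ above splits into two subproducts of degree at most $s/2+\max_is_i\le t-t_0$. Cauchy--Schwarz gives $|L_t(F^\beta)|\le\varrho_1^{|\beta|}L_t(1)$. Hence
\[
|L_t(H_t)|\le C\|H_t^{[s]}\|_\Pi\sum_\beta(\varrho_1/\varrho_2)^{|\beta|}\longrightarrow0 .\qedhere
\]
\end{proof}

\subsection{Slowly varying polynomials}

Consider smooth functions $S_k$, each attached to an integer index $k$ that tends to infinity. We call them an \emph{Ehrenpreis sequence} if their derivatives of each fixed order are uniformly bounded and
\[
|\partial^\alpha S_k|\le C(Ck)^{|\alpha|}\qquad(|\alpha|\le k).
\]
Let $\mathcal C=[-R',R']^n$ with $R'^2\ge R$. For a function $S$ on $\mathcal C$, put $S^\sharp(\vartheta)=S(R'\cos\vartheta_1,\dots,R'\cos\vartheta_n)$.

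\begin{lemma}\label{le:ehr}
\begin{enumerate}[(i)]
\item Every smooth compactly supported function $S$ is the uniform limit of an Ehrenpreis sequence. Its terms are convolutions of $S$ with probability densities supported in any prescribed neighborhood of $0$.
\item On compact sets, Ehrenpreis sequences are stable under products, multiplication by real analytic functions, and composition with real analytic maps. The constants are uniform in an analytic parameter ranging over a compact set. They are preserved by integrating this parameter against measures of mass at most one.
\item For an Ehrenpreis sequence on $\R^n$, there are polynomials $\tilde S_k$ of degree at most $Ck$ such that $\|S_k-\tilde S_k\|_{\mathcal C}\le Ce^{-k/2}$ and $\tilde S_k^\sharp$ is bounded in $C^{n+1}$.
\item Suppose that the moments of $L_t$ converge to those of a measure $\nu$ on $X$. If $\deg P_t\le t$ and $P_t^\sharp$ is bounded in $C^{n+1}$, then $L_t(P_t)-\int P_t\di\nu\to0$.
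\end{enumerate}
\end{lemma}

\begin{proof}
\emph{(i)} Convolve $S$ with $k$ copies of the uniform density on a centered cube of half-side $\delta/k$. The resulting kernel is supported in the cube of half-side $\delta$, and its variance tends to zero. For $|\alpha|\le k$, place each derivative on a different copy, at a cost of $k/\delta$. For a fixed order, place all derivatives on $S$.

\emph{(ii)} Products follow from Leibniz's rule, and a fixed analytic function is an Ehrenpreis sequence by Cauchy's estimates. Consider a derivative of order $m$, with $1\le m\le k$, of $S_k\circ\Phi$ at a point $u$. We may replace $S_k$ by its Taylor polynomial of order $m$ at $\Phi(u)$. The composition is then holomorphic, and bounded by $Ce^{Cm}$, on a polydisc of radius $cm/k$ around $u$. Cauchy's estimate gives the bound $Ce^{Cm}\,m!\,(k/(cm))^m\le C(C'k)^m$. These estimates are uniform in the parameter, so they survive integration.

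\emph{(iii)} By (ii), $S_k^\sharp$ is an Ehrenpreis sequence on the torus. Its Fourier coefficient of index $\alpha\ne0$ is therefore at most $C(Ck/|\alpha|_\infty)^k$. Discard the terms with $|\alpha|_\infty>eCk$. This changes the function by $O(k^{2n+2}e^{-k})$ in $C^{n+1}$. What remains is even in each variable, so it equals $\tilde S_k^\sharp$ for a polynomial of degree $O(k)$.

\emph{(iv)} Let $T_\alpha$ be the products of Chebyshev polynomials on $\mathcal C$. The coefficients of $P_t$ in this basis are $O((1+|\alpha|)^{-n-1})$, uniformly in $t$. We have $R'^2-x_i^2\in\QM_2$, and $1-T_m(y)^2=(1-y^2)U_{m-1}(y)^2$ in one variable. Telescoping over the variables gives $1-T_\alpha^2\in\QM_{2t}$ for $|\alpha|\le t$. Hence $|L_t(T_\alpha)|\le L_t(1)$ by Cauchy--Schwarz. Dominated convergence over $\alpha$ completes the proof.
\end{proof}

\end{document}
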